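# The convex hull of a Brownian unicycle track: polygons and a critical axle offset

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the track of a Brownian unicycle has a polygonal convex hull. The vehicle follows Martinelli's model over a finite curve length, with independent shift and rotation noises of intensities $K_r,K_\theta>0$ and any square-integrable deterministic curvature. We consider the track of a point fixed on the vehicle. Its convex hull is almost surely a polygon, with finitely many vertices, if and only if the point lies on the axle at distance at most $\lambda_c\sqrt{K_r/K_\theta}$ from the reference point. The constant $\lambda_c\approx1.32$ is determined by an elliptic integral. Farther along the axle, with positive probability the extreme points have a Hausdorff dimension strictly between $0$ and $1$, which we compute. Off the axle, the hull almost surely has a $C^1$ boundary. As an application, we treat a differential drive with independent errors on its wheels.

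**Keywords:** Brownian motion, unicycle, convex hull, persistence exponent, Hausdorff dimension.

## 1 Introduction

A wheeled robot cannot slide sideways, and in the usual stochastic models its errors obey the same constraint. The resulting distribution of the configuration has been studied by Fourier analysis [1] and in exponential coordinates [2]. Martinelli [3] obtained all its moments for an arbitrary deterministic trajectory. These works describe the robot at one instant. Here we consider its whole track, and ask what the smallest convex region containing the track looks like.

For the classical processes with infinitely many fluctuations, this region has infinitely many extreme points. The hull of planar Brownian motion has a $C^1$ boundary [4], and its extreme points have dimension zero [5]. The hull of the graph of a Lévy process has infinitely many edges, unless the process is compound Poisson with drift, and its smoothness is characterized in [6]. Integrated Brownian motion touches its convex minorant on a set of dimension $1/2$ [7].

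The unicycle behaves differently: the hull of its track is almost surely a finite polygon. When the tracked point is moved along the axle, this remains true up to and including a critical offset, and fails beyond it. We have not found either phenomenon in the literature. Section 2 gives the model. Section 3 states and proves the result, with the longer computations in the appendices. Section 4 applies it to independent wheel errors, and section 5 concludes.

Several ingredients are classical. Counting exceptional times by first and second moments is the method used for Brownian cone points [5, 8]. Lemma 1 is a perturbed form of two known facts: the vertices of the Brownian concave majorant are isolated [9], and the Brownian hull has no corners [4]. Our exponent is that of a circular cone in the fictitious dimension $5/2$. For cone exponents and related Bessel problems, see [10, 11, 12]. The critical case is analogous to the absence of points of increase of Brownian motion [8].

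## 2 Stochastic motion model

In terms of the deterministic curve length $s\in[0,S]$, with $0<S<\infty$, the model of [3] is

$$
d(x+iy)=e^{i\theta}\big[ds+K_r^{1/2}dw^r\big],\qquad d\theta=\mu(s)\,ds+K_\theta^{1/2}dw^\theta, \tag{1}
$$

where:

- $w^r$ and $w^\theta$ are independent standard Wiener processes;
- $K_r$ and $K_\theta$ are positive constants;
- $\mu\in L^2(0,S)$ is the deterministic ratio between the angular and the linear speed.

A point of the vehicle placed $a$ ahead of the reference point and $\ell$ to its right has position $x+iy+(a-i\ell)e^{i\theta}$. We call the line $a=0$ the *axle*. Let $\mathcal C$ be the convex hull of the track of this point, and $\mathcal E$ the set of extreme points of $\mathcal C$.

Put $t=K_\theta s$ and $T=K_\theta S$, and measure lengths in units of $\sqrt{K_r/K_\theta}$. The offsets $a,\ell$ become $\alpha,\lambda$, and the displacement of the point becomes

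$$
u_t=\int_0^te^{i\theta}\,dZ+(\alpha-i\lambda)(e^{i\theta_t}-e^{i\theta_0}),\qquad 0\le t\le T. \tag{2}
$$

Here $(Z,\theta)$ is a standard planar Brownian motion with a square-integrable deterministic drift. By the Cameron–Martin theorem, removing the drift does not change the null events. **We therefore take the drift to be zero.** By rotation and reflection we take $\theta_0=0$ and $\lambda\ge0$, unless stated otherwise.

We use two properties of (2). First, for fixed $t$, the processes $e^{-i\theta_t}(u_{t+r}-u_t)$ and $e^{-i\theta_t}(u_{t-r}-u_t)$ are independent copies of $u_r$. Indeed, given $\theta$, the integral in (2) is a Wiener integral. Hence they are the same functional of the forward and of the backward increments of $(Z,\theta)$.

Second, with $W=Z+\lambda\theta$, almost surely and uniformly as $|r-t|\to0$,

$$
e^{-i\theta_t}(u_r-u_t)=W_r-W_t+i\alpha(\theta_r-\theta_t)+o(|r-t|^{3/4}). \tag{3}
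$$

This holds because the iterated integral $\int_t^r(e^{i\theta}-e^{i\theta_t})dZ$ is $O(|r-t|)$ in every $L^p$. By Kolmogorov's criterion for iterated integrals [13, Theorem 3.1], it is almost surely $O(|r-t|^\gamma)$, uniformly, for each $\gamma<1$.

Positive constants $c,C$ may change from line to line. They depend on $\lambda$, $T$ and other parameters that have been fixed.

## 3 Computation of the convex hull

### 3.1 The three regimes

Let $\nu=\nu(\lambda)$ be the least positive root of

$$
{}_2F_1\Big(-\nu,\ \nu+\tfrac12;\ \tfrac34;\ \tfrac12+\frac{\lambda}{2\sqrt{1+\lambda^2}}\Big)=0. \tag{4}
$$

Appendix A shows that $\nu$ decreases strictly from $\nu(0)=1$ to $\nu(\infty)=1/4$. It also shows that $\nu(\lambda_c)=1/2$, where

$$
\int_0^{\lambda_c}\frac{dm}{(1+m^2)^{1/4}}=\frac{2\sqrt\pi\,\Gamma(3/4)}{\Gamma(1/4)},\qquad \lambda_c\approx1.32. \tag{5}
$$

**Theorem.** *Consider the model (1), and let $\lambda=|\ell|\sqrt{K_\theta/K_r}$.*

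1. *If $a=0$ and $\lambda\le\lambda_c$, then $\mathcal C$ is almost surely a polygon with finitely many vertices.*
2. *If $a=0$ and $\lambda>\lambda_c$, then $\dim_H\mathcal E\le2-4\nu(\lambda)$ almost surely, with equality with positive probability. This value lies in $(0,1)$.*
3. *If $a\ne0$, then $\mathcal C$ almost surely has a $C^1$ boundary.*

In particular, the track $(x,y)$ of the reference point has a polygonal hull for all $K_r,K_\theta>0$.

### 3.2 Where extreme points can accumulate

The following lemma is proved in appendix B. All times belong to $[0,T]$.

**Lemma 1.** *(a) Let $W$ be a linear Brownian motion. Almost surely, every $t$ such that $W_r-W_t\le|r-t|^{3/4}$ for all $r$ near $t$ also satisfies $W_r-W_t<-|r-t|^{3/4}$ for all $r\neq t$ near $t$.*

*(b) Let $B$ be a planar Brownian motion, and let $f_1,f_2$ be linearly independent linear forms. Almost surely, there is no $t$ such that $f_j(B_r-B_t)\le|r-t|^{3/4}$ for $j=1,2$ and all $r$ near $t$.*

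We first prove part 3. A corner of $\mathcal C$ is an extreme point, so it equals some $u_t$. For $\alpha\ne0$, the leading term of (3) is an invertible linear function of the increment of $B=(Z,\theta)$. Two supporting lines at the corner therefore give independent forms with $f_j(B_r-B_t)\le o(|r-t|^{3/4})$. Replacing them by suitable positive combinations, we can make their coefficients rational. Lemma 1(b) excludes all these countably many pairs. Thus each boundary point has a unique supporting line, which proves part 3.

From now on $\alpha=0$. Set

$$
Y_{t,r}=\Im\big[e^{-i\theta_t}(u_r-u_t)\big],\qquad Y_r=\Im u_r.
$$

So $Y_{t,r}$ is the signed distance of $u_r$ from the *heading line* $u_t+\mathbb Re^{i\theta_t}$. We say that $t$ is *grazing* on an interval containing it if $Y_{t,r}\ge0$ for all $r$ in that interval. Let $\mathcal G$ be the set of times grazing on $[0,T]$. Let $\mathcal G'$ be defined with the opposite inequality.

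**Lemma 2.** *Almost surely, every accumulation point of $\mathcal E$ lies in $u(\mathcal G\cup\mathcal G')$.*

**Proof.** Let extreme points $u_{t_n}\ne z$ converge to $z$. Along a subsequence, $t_n\to t$ with $u_t=z$, and the direction of $u_{t_n}-z$ converges. The limit is a one-sided tangent direction of $\partial\mathcal C$, so the line through $z$ in that direction supports $\mathcal C$. If it is the heading line at $t$, we are done.

Otherwise $|u_{t_n}-z|=O(|Y_{t,t_n}|)$. The imaginary part of (3) makes this $o(|t_n-t|^{3/4})$, and the real part then gives $W_{t_n}-W_t=o(|t_n-t|^{3/4})$. Moreover, the outer normal of the supporting line is not orthogonal to $e^{i\theta_t}$. Projecting $u_r-u_t$ on this normal and using (3) gives, for one choice of sign, $\pm(W_r-W_t)\le o(|r-t|^{3/4})$. These two statements contradict Lemma 1(a), applied to $\pm W/\sqrt{1+\lambda^2}$. ∎

### 3.3 Probability of grazing

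The main estimates are derived in appendix C.

**Lemma 3.** *Let $\lambda>0$. For all $\epsilon>0$ and $0<t\le T$,*

$$
\mathbb P\big(Y_r\ge-\epsilon-\sqrt\epsilon\,|u_r|\ \text{ for all } r\le t\big)\le C(\epsilon/t)^\nu. \tag{6}
$$

*There is $\eta>0$ such that, for $0<\epsilon\le1/2$,*

$$
\mathbb P\big(Y_r\ge-\epsilon+\eta\sqrt\epsilon\,|u_r|\ \text{ for all } r\le T\big)\ge c\,\epsilon^\nu. \tag{7}
$$

The terms in $|u_r|$ allow us to tilt the line. For an interval $I=[t_0,t_1]$ of length $h$, put

$$
\omega_I=\sup_{t,t'\in I}\big(|Y_{t,t'}|+|\theta_t-\theta_{t'}|^2\big).
$$

We have $|Y_{t,t'}|\le|Y_{t_0,t}|+|Y_{t_0,t'}|+|\theta_t-\theta_{t_0}||u_{t'}-u_t|$. The Burkholder–Davis–Gundy inequalities then give $\mathbb E\omega_I^2\le Ch^2$.

Suppose that some $t\in I$ is grazing on $I^*=[t_0-l,t_1+l']\subset[0,T]$. For $r\in I^*$ and $j=0,1$,

$$
Y_{t_j,r}\ge Y_{t,r}-Y_{t,t_j}-|\theta_t-\theta_{t_j}||u_r-u_{t_j}|\ge-\omega_I-\sqrt{\omega_I}\,|u_r-u_{t_j}|.
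$$

Apply (6) backward from $t_0$ and forward from $t_1$. Given the increments of $(Z,\theta)$ in $I$, the probability that such a $t$ exists is at most

$$
C\min(1,\omega_I/l)^\nu\min(1,\omega_I/l')^\nu. \tag{8}
$$

Taking expectations,

$$
\mathbb P(\text{some }t\in I\text{ is grazing on }I^*)\le C\Big(\frac h{h+l}\Big)^\nu\Big(\frac h{h+l'}\Big)^\nu. \tag{9}
$$

### 3.4 Offsets up to the critical value

Let $\lambda>0$. By (6), almost surely $0,T\notin\mathcal G$. Fix $\delta>0$ and cover $[\delta,T-\delta]$ by $O(1/h)$ intervals of length $h$. By (9), the mean number of them that meet $\mathcal G$ is

$$
O(h^{2\nu-1}). \tag{10}
$$

Hence $\mathcal G=\emptyset$ almost surely for $0<\lambda<\lambda_c$. Appendix D proves the same for $\lambda=\lambda_c$.

The offset enters $Y_{t,r}$ only through the term $\lambda[1-\cos(\theta_r-\theta_t)]$. So $\mathcal G$ increases with $\lambda\in\mathbb R$, and it is also empty for $\lambda\le0$. The change $Z\to-Z$ turns $\mathcal G'$ at offset $\lambda$ into $\mathcal G$ at offset $-\lambda$. Thus $\mathcal G'$ is almost surely empty for every $\lambda\ge0$.

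For $\lambda\le\lambda_c$, Lemma 2 now shows that the bounded set $\mathcal E$ has no accumulation point. It is finite, which proves part 1.

### 3.5 Offsets beyond the critical value

Now $1/4<\nu<1/2$. By (10), $\dim_H\mathcal G\le1-2\nu$ almost surely. The path $u$ is Hölder continuous of every order below $1/2$, and $\mathcal E\setminus u(\mathcal G)$ is countable by Lemma 2. Therefore $\dim_H\mathcal E\le2-4\nu$.

For the lower bound, let $J=[T/3,2T/3]$ and

$$
F_t^\epsilon=\{Y_{t,r}\ge-\epsilon\text{ for all }r\in[0,T]\},\qquad m_\epsilon(dt)=\epsilon^{-2\nu}\mathbf 1_{F^\epsilon_t}\mathbf 1_J(t)\,dt.
$$

By (7), $\mathbb Em_\epsilon(J)\ge c$. Fix $0\le\gamma<2-4\nu$, so that $\gamma<1$, and set

$$
k_\gamma(t,t')=|u_t-u_{t'}|^{-\gamma}+|\sin(\theta_t-\theta_{t'})|^{-\gamma}.
$$

Let $t,t'\in J$ with $d=t'-t>0$. Keep the constraint in $F^\epsilon_t$ only on $[0,t+d/3]$, and that in $F^\epsilon_{t'}$ only on $[t'-d/3,T]$. By (6) and independence, the resulting event has probability at most $C\epsilon^{2\nu}(\epsilon/d)^{2\nu}$. It does not involve the increments in the middle third of $[t,t']$.

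Given all the other increments, the mean of $k_\gamma(t,t')$ is at most $Cd^{-\gamma/2}$. For the second term, $\theta_{t'}-\theta_t$ is conditionally Gaussian with variance $d/3$. For the first, condition also on the whole path $\theta$. Then $u_{t'}-u_t$ is Gaussian with total variance $d/3$, so one of its coordinates has variance at least $d/6$. It follows that

$$
\mathbb E\iint k_\gamma\,dm_\epsilon\,dm_\epsilon\le C\iint_{J^2}|t-t'|^{-2\nu-\gamma/2}\,dt\,dt'<\infty,
$$

uniformly in $\epsilon$.

The case $\gamma=0$ and the Paley–Zygmund inequality give $\mathbb P(m_\epsilon(J)\ge c)\ge2p_0$ for some $p_0>0$. For each $\gamma>0$, Markov's inequality bounds the energy by a constant outside an event of probability $p_0$. So, with probability at least $p_0$, both bounds hold for infinitely many $\epsilon=1/n$. A weak limit point $m$ of these measures is nonzero and carried by $\mathcal G$. By lower semicontinuity it has finite $k_\gamma$-energy.

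The second term of $k_\gamma$ shows that $\theta_t$ modulo $\pi$ has no atoms under $m$. Since $\mathcal C$ has countably many edges, for $m$-almost every $t$ the heading line meets $\mathcal C$ only at $u_t$, and then $u_t\in\mathcal E$. The first term and the energy criterion [8] give $\dim_H\mathcal E\ge\gamma$. As $p_0$ does not depend on $\gamma$, letting $\gamma\uparrow2-4\nu$ proves part 2. ∎

Equality in part 2 is not almost sure. The controls $dW=\sin(3\theta)\,d\theta$, $0\le\theta\le\pi$, draw a deltoid, and none of its heading lines supports its hull. By compactness, this persists under small uniform perturbations of $(u,\theta)$. The support theorem [14] says that the solution of a Stratonovich equation, here $du=e^{i\theta}\circ dW$, follows any controlled path to any given accuracy with positive probability. By Lemma 2, the hull is therefore a polygon with positive probability at every point of the axle.

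## 4 Independent errors on the two wheels

Consider a differential drive, as in [1, 2], with wheels at distance $d$. Let the distances $N_R,N_L$ rolled by the wheels have square-integrable deterministic speeds and independent Brownian errors of constant amplitudes $\sigma_R,\sigma_L>0$. Then $d\theta=(dN_R-dN_L)/d$. We interpret rolling without slipping in the Stratonovich sense.

Take as reference the point of the axle that advances by $(\sigma_L^2N_R+\sigma_R^2N_L)/(\sigma_R^2+\sigma_L^2)$. Its error is independent of the rotation error. Up to a drift, which we can again remove, we obtain (1) with

$$
K_r=\frac{\sigma_R^2\sigma_L^2}{\sigma_R^2+\sigma_L^2},\qquad K_\theta=\frac{\sigma_R^2+\sigma_L^2}{d^2}.
$$

The right wheel has offset $\ell=d\,\sigma_R^2/(\sigma_R^2+\sigma_L^2)$, so $\lambda=\sigma_R/\sigma_L$.

Hence *the track of the right wheel almost surely has a polygonal hull if and only if $\sigma_R\le\lambda_c\sigma_L$*, whatever the width of the vehicle. For identical wheels both hulls are polygons, and so is the hull of the region swept by the segment between the wheels. If the noise amplitude of one wheel exceeds that of the other by a third, that wheel is already beyond the threshold.

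## 5 Conclusion

For the model (1), the points of the vehicle whose tracks almost surely have a polygonal hull form a closed segment of the axle. Its half-length is $\lambda_c\sqrt{K_r/K_\theta}$, independently of the deterministic trajectory. Extreme points of an axle track can accumulate only where the heading line supports the whole track, and the exponent (4) decides whether this can happen.

We have not determined the law of the number of vertices. Nor have we shown that, beyond the threshold, every non-polygonal hull attains the dimension $2-4\nu$.

## A Computation of $\nu$ and $\lambda_c$

Write $(M,R)=\varrho(\cos\psi,\sin\psi)$ with $R\ge0$. The cone $M+\lambda R>0$ is $\psi<\psi_\lambda=\pi/2+\arctan\lambda$. A function $H=\varrho^\nu f(\psi)$ satisfies

$$
H_{MM}+H_{RR}+\frac1{2R}H_R=0 \tag{11}
$$

if $f''+\frac12\cot\psi\,f'+\nu(\nu+\frac12)f=0$. The smooth even solution with $f(0)=1$ is

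$$
f(\psi)={}_2F_1\big(-\nu,\nu+\tfrac12;\tfrac34;\tfrac{1-\cos\psi}2\big).
$$

So (4) says that $\nu(\nu+\frac12)$ is the lowest eigenvalue of a Sturm–Liouville problem with weight $\sqrt{\sin\psi}$, Neumann condition at $0$ and Dirichlet condition at $\psi_\lambda$. The problem is regular, even when the endpoint is $\pi$, because $(\sin\psi)^{-1/2}$ is integrable. Hence the eigenvalue is continuous and strictly decreasing in the endpoint, $f>0$ on $[0,\psi_\lambda)$, and $f'(\psi_\lambda)\ne0$. For the endpoints $\pi/2$ and $\pi$, the positive eigenfunctions $\cos\psi$ and $\sqrt{\cos(\psi/2)}$ give $\nu=1$ and $\nu=1/4$.

The function $H$ is smooth in the cone, including on $R=0$, and vanishes on $M+\lambda R=0$. Since $\nu\le1$, in the cone we have

$$
|\nabla H|^2=\varrho^{2\nu-2}(\nu^2f^2+f'^2)\ge c\qquad\text{for }\varrho\le1. \tag{12}
$$

For $\nu=1/2$, write $H=\sqrt R\,G(m)$ with $m=M/R$. Then (11) becomes $(1+m^2)G''+\frac12mG'=0$, and $f(\psi)=1+O(\psi^2)$ gives $G(m)-\sqrt m\to0$ as $m\to+\infty$. Using the identity

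$$
\int_0^m\frac{dv}{(1+v^2)^{1/4}}=\frac{2m}{(1+m^2)^{1/4}}-\int_0^m\frac{dv}{(1+v^2)^{5/4}},
$$

we obtain

$$
2G(m)=\int_0^m\frac{dv}{(1+v^2)^{1/4}}+\int_0^\infty\frac{dv}{(1+v^2)^{5/4}}.
$$

The last integral is $2\sqrt\pi\,\Gamma(3/4)/\Gamma(1/4)$. Thus $G$ is positive exactly for $m>-\lambda_c$, which proves $\nu(\lambda_c)=1/2$.

## B Proof of Lemma 1

The law of the iterated logarithm excludes $t=0$ and $t=T$. It then suffices to fix a rational $\delta>0$ and consider $t\in[2\delta,T-2\delta]$ for which the assumed upper bounds hold whenever $|r-t|\le2\delta$. We use grids of mesh $h=2^{-n}$.

The function $v^{3/4}$ is a Cameron–Martin shift, and the associated density lies in every $L^p$. By Hölder's inequality, shifting an event of probability $p$ by this function gives probability at most $C_\gamma p^\gamma$, for each $\gamma<1$.

**(a)** Suppose that $W_r-W_t\ge-|r-t|^{3/4}$ with $4h\le|r-t|<8h$. Then $t$ and $r$ lie in grid intervals $I,I'$, separated by at least $2h$, inside a block $[t_0,t_1]$ of ten grid intervals. For small $h$, the Hölder continuity of $W$ gives:

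- $|\max_IW-\max_{I'}W|\le2(10h)^{3/4}$;
- $W_{t_1+v}-W_{t_1}\le h^{0.49}+v^{3/4}$ for $0\le v\le\delta$;
- $W_{t_0-v}-W_{t_0}\le h^{0.49}+v^{3/4}$ for $0\le v\le\delta$.

For fixed intervals these three events are independent. The first has probability $O(h^{1/4})$, because the increment across the gap is an independent Gaussian variable of variance at least $2h$. By the reflection principle and the shift bound with $\gamma=0.9$, each of the others has probability $O(h^{0.44})$. There are $O(1/h)$ choices of intervals, so the total is $O(h^{0.13})$. The Borel–Cantelli lemma proves (a).

**(b)** The set $\{f_1\le x,\ f_2\le x\}$ is a wedge of angle $\vartheta<\pi$. The exit time from such a wedge has finite moments of every order below $\pi/(2\vartheta)$ [15]. Use scaling, and then the shift $v^{3/4}e$ with $f_1(e)=f_2(e)=1$. For some $\gamma>1$ we obtain

$$
\mathbb P\big(f_j(B_v-B_0)\le x+v^{3/4}\text{ for }j=1,2,\ v\le\delta\big)\le Cx^\gamma.
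$$

Choose $\kappa<1/2$ with $2\kappa\gamma>1$. If $t$ exists, then for small $h$ this event occurs with $x=h^\kappa$ on both sides of its grid interval. The probability that any grid interval has this property is $O(h^{2\kappa\gamma-1})$, which is summable. ∎

## C Computation of the survival probabilities

Here $\lambda>0$, so $\nu<1$. Under $\mathbb P_\phi$ the heading starts at $\phi$. Let $\tau_b$ be the first time that $Y=\Im u$ reaches $-b$. For time changes and Bessel processes, see [16].

**A cone problem.** Let $B,\hat M$ be independent Brownian motions from $0$. Let $\beta_v=B_v+\int_0^v dv'/(4\beta_{v'})$ be the Bessel process of dimension $3/2$ from $0$. Put $\xi=(b+\hat M,\beta)$ with $0<b<1$. Let $\hat\tau$ be its exit time from the cone, $\hat\sigma$ the first time that $|\xi|=1$, and $\zeta=\hat\tau\wedge\hat\sigma$.

By (11), $H(\xi)$ stopped at $\zeta$ is a bounded nonnegative martingale starting at $b^\nu$. By (12),

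$$
c\,\mathbb E\zeta\le\mathbb EH(\xi_\zeta)^2\le Cb^\nu.
$$

Also $\mathbb P(\hat\sigma\le\hat\tau)\le\mathbb E|\xi_\zeta|^2=b^2+\frac52\mathbb E\zeta$, and $\mathbb P(\hat\tau\ge1)\le\mathbb P(\hat\sigma\le\hat\tau)+\mathbb E\zeta$. With Brownian scaling, these give

$$
\mathbb P(\hat\sigma\le\hat\tau)\le Cb^\nu,\qquad \mathbb P(\hat\tau\ge q^2)\le C(b/q)^\nu, \tag{13}
$$

the second for all $b,q>0$.

**Comparison with the unicycle.** Let $R=1-\cos\theta$ and $A_t=\int_0^t\sin^2\theta\,dr$. The martingales $\int\sin\theta\,d\theta$ and $\int\sin\theta\,dZ$ are orthogonal, with common quadratic variation $A$. In the clock $v=A_t$ they become independent Brownian motions $B$ and $\hat M$. Since $\sin^2\theta=R(2-R)$, Itô's formula gives, in that clock,

$$
Y=\hat M+\lambda(R-R_0),\qquad dR=dB+\Big[\frac1{4R}-\frac1{4(2-R)}\Big]dv.
$$

Drive $\beta$ by this same $B$. Then $R-\beta$ is absolutely continuous and is nonincreasing wherever it is positive. Hence, for every initial heading,

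$$
R-R_0\le\beta,\qquad\text{and so}\qquad A_{\tau_b}\le\hat\tau. \tag{14}
$$

**Return to the original time.** For $q\le T$, let $\sigma_q$ be the time at which $A=q^2$. With probability bounded below uniformly in $\phi$ and $q$, we have $|\sin\theta|\ge c\sqrt q$ throughout $[q/2,q]$. Repeated use of the Markov property gives $\mathbb E_\phi\sigma_q\le Cq$. By (13) and (14), for $t\le T$,

$$
\mathbb E_\phi[\tau_b\wedge\sigma_t]\le\sum_{k\ge0}C2^{-k}t\ \mathbb P_\phi(\sigma_{2^{-k-1}t}<\tau_b)\le Ct(b/t)^\nu.
$$

The sum converges because $\nu<1$. Therefore

$$
\mathbb P_\phi(\tau_b\ge t)\le\mathbb P_\phi(\sigma_t<\tau_b)+t^{-1}\mathbb E_\phi[\tau_b\wedge\sigma_t]\le C(b/t)^\nu. \tag{15}
$$

We also have, for all $x>0$,

$$
\mathbb P_\phi\Big(\sqrt{\tau_b\wedge T}+\sup_{r\le\tau_b\wedge T}|u_r|\ge x\Big)\le C(b/x^2)^\nu. \tag{16}
$$

Indeed, let $\zeta'=\tau_b\wedge T\wedge(x^2/4)$. The event requires either $\zeta'=x^2/4$ or $\sup_{r\le\zeta'}|u_r|\ge x/2$. By the inequalities of Markov and Doob, each has probability at most $Cx^{-2}\mathbb E_\phi\zeta'$. Integrating (15) gives (16).

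**Proof of (6).** We may assume $\epsilon\le t$. Put $T_0=0$, and for $j\ge1$ put

$$
T_j=\tau_{2^j\epsilon}\wedge T,\qquad D_j=\sqrt{T_j-T_{j-1}}+|u_{T_j}-u_{T_{j-1}}|.
$$

Let $\Omega_n$ be the event that $D_1+\dots+D_k\ge2^{k-1}\sqrt\epsilon$ for all $1\le k\le n$. On the event in (6), each $k\geq1$ satisfies $T_k\ge t$ or $|u_{T_k}|\ge(2^k-1)\sqrt\epsilon$. So that event is contained in $\Omega_n$ whenever $4^{n-1}\epsilon\le t$.

On $\Omega_n$, some $j\le n$ has $D_j\ge2^{n-2}j^{-2}\sqrt\epsilon$. The event $\Omega_{j-1}$ is determined at time $T_{j-1}$. The strong Markov property and (16) give

$$
\mathbb P(\Omega_n)\le C\sum_{j=1}^n\mathbb P(\Omega_{j-1})\,(2^jj^44^{-n})^\nu.
$$

Thus $p_n=4^{n\nu}\mathbb P(\Omega_n)$ satisfies $p_0=1$ and $p_n\le C\sum_{j\le n}(j^42^{-j})^\nu p_{j-1}$. The coefficients are summable, so $p_n$ is bounded by the discrete Gronwall lemma. Taking the largest admissible $n$ proves (6).

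**Proof of (7).** Take $\phi=0$ and $b=\epsilon$. Let $\xi'=(\epsilon+\int\sin\theta\,dZ,\ R)$, and let $\sigma$ be the first time that $|\xi'|=1$. By (13) and (14), $\mathbb P(\sigma<\tau_\epsilon)\le C\epsilon^\nu$. The generator of $\xi'$ is

$$
\mathcal L=\tfrac12R(2-R)(\partial_M^2+\partial_R^2)+\tfrac12(1-R)\partial_R.
$$

For $\tilde H=(2-R)^{-1/4}H$, equation (11) gives, in the cone,

$$
\mathcal L\tilde H=\Big[\frac1{16}+\frac{3R}{32(2-R)}\Big]\tilde H\ge0.
$$

Optional stopping yields $\mathbb E[\tilde H(\xi'_\sigma);\,\sigma<\tau_\epsilon]\ge2^{-1/4}\epsilon^\nu$. On the unit arc, $\tilde H$ is bounded and tends to zero with $M+\lambda R$. Comparing with the upper bound on $\mathbb P(\sigma<\tau_\epsilon)$, we find $\delta>0$, independent of $\epsilon$, such that

$$
\mathbb P(\sigma<\tau_\epsilon,\ \epsilon+Y_\sigma\ge\delta)\ge c\epsilon^\nu.
$$

Moreover $\inf_\phi\mathbb P_\phi(\tau_\delta>2T)>0$. To see this, keep $\theta$ within $\delta/(2\lambda)$ of $\phi$, and note that, given $\theta$, the process $\int\sin\theta\,dZ$ is a Brownian motion run for time at most $2T$. Hence

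$$
\mathbb P(\tau_\epsilon>2T)\ge c\epsilon^\nu. \tag{17}
$$

Let $\chi$ be the first time that $\epsilon+Y=\eta\sqrt\epsilon\,|u|$. Split according to $2^k\le|u_\chi|/\sqrt\epsilon<2^{k+1}$. Using (16) before $\chi$ and (15) after it,

$$
\mathbb P(\chi\le T,\ \tau_\epsilon>2T)\le C\sum_{k\in\mathbb Z}\min(1,4^{-k\nu})(\eta2^k\epsilon)^\nu\le C\eta^\nu\epsilon^\nu.
$$

For small $\eta$ this is at most half the lower bound in (17), which proves (7). ∎

## D The critical offset

Let $\nu=1/2$ and suppose that $\mathbb P(\mathcal G\ne\emptyset)>0$. We show that grazing times would then occur in pairs at every small scale. This will contradict the finiteness of their mean number away from the endpoints.

**One grazing time at scale $h$.** Since $0,T\notin\mathcal G$, the set $\mathcal G$ meets some fixed $[\delta,T-\delta]$ with positive probability. Let $E_h$ be the event that some $t\in[h,2h]$ is grazing on $[0,3h]$. Take an interval $I$ of length $h\le\delta/4$ that meets $[\delta,T-\delta]$. Applying (8) to the concentric interval of length $3h$ gives

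$$
\mathbb P(\mathcal G\cap I\ne\emptyset)\le C\,\mathbb E[\omega_{[0,3h]};E_h]\le Ch\,\mathbb P(E_h)^{1/2}.
$$

Summing over $O(1/h)$ intervals, we obtain $\mathbb P(E_h)\ge c$ for all small $h$.

**Two grazing times at scale $h$.** We claim that, for all small $h$ and all $t_0\in[0,T-9h]$,

$$
\mathbb P\big(\mathcal G\cap[t_0,t_0+9h]\text{ contains two times at least }h\text{ apart}\big)\ge ch. \tag{18}
$$

It suffices to prove such a bound along a subsequence of any given sequence $h\to0$.

Call a *piece* the motion during a deterministic time interval, seen from its initial configuration. Pieces over non-overlapping intervals are independent. Divide time by $h$ and use the coordinates

$$
(x,y,p)=\big(\Re u/\sqrt h,\ \Im u/h,\ \theta/\sqrt h\big).
$$

As $h\to0$, the following facts hold.

- By (2) and scaling, a piece converges in law, in the uniform topology, to $\Gamma=(W,\int\theta\circ dW,\theta)$.
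- The composition of rigid motions converges locally uniformly to $(x,y,p)\cdot(x',y',p')=(x+x',\,y+y'+px',\,p+p')$. Rigid motions act on the $(x,y)$-plane by affine maps that converge to these shears. The heading line has slope $h^{-1/2}\tan(h^{1/2}p)\to p$, and grazing means that the path lies above it.
- By the first fact and the support theorem, a piece follows any piecewise smooth path from the origin with $dy=p\,dx$, to any fixed accuracy, with probability bounded below.

Condition the piece over $[0,3h]$ on $E_h$, and mark its first grazing time in the middle third. Since $\mathbb P(E_h)\ge c$, these laws are tight. Pass to a convergent subsequence. The limiting path lies above its heading line at the marked time, and its law is bounded by a multiple of the law of $\Gamma$. The planar projection of $\Gamma$ almost surely stays on no line during any time interval, because every nonzero linear function of it has strictly increasing quadratic variation.

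We can therefore choose a marked path in the support of the limit that lies strictly above its line at some time in $[0,1]$ and at some time in $[2,3]$. Cut it at these times and move its start to the origin. We obtain a deterministic path $g$, of duration at most $3$, and a nonvertical line $\Lambda$, with two properties:

- both endpoints of $g$ lie strictly above $\Lambda$;
- for any fixed accuracy, with probability bounded below along the subsequence, a piece follows $g$ and contains a time, grazing on that piece, whose heading line approximates $\Lambda$.

Move $(g,\Lambda)$ by $(\pm L,L^2/2,\pm L)$ to obtain $(g_\pm,\Lambda_\pm)$. The height of $g_\mp$ above $\Lambda_\pm$ is $2L^2+O(L)$. Fix $L$ so large that it is everywhere positive. Let $V$ be the open wedge above both lines. It contains the four endpoints of $g_-$ and $g_+$. Next fix $b$ so large that the cone

$$
Q=\{y\ge b+\eta\sqrt b\,|x|\}
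$$

has its vertex in $V$ and has sides strictly steeper than both lines.

The fields $\partial_x+p\,\partial_y$ and $\partial_p$ are bracket generating. By Chow's theorem, any two points of $V\times\mathbb R$ are joined inside that set by a piecewise smooth path with $dy=p\,dx$. Choose three such paths, each of duration $1$: from $(0,2b,0)$ to the start of $g_-$, from the end of $g_-$ to the start of $g_+$, and from the end of $g_+$ to $(0,2b,0)$.

Place the configuration at time $t_0$ at $(0,2b,0)$. Require the next five pieces to follow these five paths in order, with the stated grazing times in the two copies of $g$. For any fixed accuracy, this has probability bounded below. Require also that the backward motion from $t_0$, and the forward motion after the five pieces, satisfy the event in (7) with $\epsilon=bh$. By independence, the total probability is at least $ch$, uniformly in $t_0$.

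On this event, the backward motion lies in $Q$, and the final forward motion lies in a small affine perturbation of $Q$. For sufficiently fine accuracy and small $h$, both therefore lie above the two actual grazing lines. So do the three connecting pieces. Each copy of $g$ lies above its own line because its marked time is grazing, and above the other line by the choice of $L$. Both marked times thus belong to $\mathcal G$, and the middle connecting piece separates them by at least $h$. This proves (18).

**The contradiction.** Divide $J=[T/3,2T/3)$ into $2^n$ equal half-open intervals, and let $N_n$ count those that meet $\mathcal G$. Then $N_n$ increases to $N=\#(\mathcal G\cap J)$. By (10), $\mathbb EN<\infty$.

For intervals with indices $i<j<k$, cut $[0,T]$ at the midpoints of the two gaps, and apply (9) in each of the three parts. The probability that all three intervals meet $\mathcal G$ is at most

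$$
\frac{C\,2^{-n}}{(j-i)(k-j)}.
$$

For two intervals, the same argument gives $C2^{-n}/(j-i)$. Summing, $\mathbb EN_n^3\le Cn^2$.

Now apply (18) with $h=100^{-m}$ for $m_0\le m\le n/10$, where $m_0$ is fixed and $n$ is large. For each $m$, place at least $c/h$ windows of length $9h$ in $J$, separated by gaps of length $h$. With probability at least $ch$, a window supplies a pair of occupied intervals at distance between $h/2$ and $10h$. Different windows, and different values of $m$, supply different pairs. Hence $\mathbb EN_n^2\ge cn$.

For every $K$, the Cauchy–Schwarz inequality now gives

$$
cn\le\mathbb EN_n^2\le K^2+\mathbb E[N;N>K]^{1/2}\,(\mathbb EN_n^3)^{1/2}\le K^2+Cn\,\mathbb E[N;N>K]^{1/2}.
$$

Divide by $n$, let $n\to\infty$, and then let $K\to\infty$. Since $\mathbb EN<\infty$, we obtain $c\le0$, a contradiction. Thus $\mathcal G$ is almost surely empty at $\lambda=\lambda_c$. ∎

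## References

[1] Y. Zhou, G. S. Chirikjian, Probabilistic models of dead-reckoning error in nonholonomic mobile robots, *Proc. IEEE ICRA*, 2003.

[2] A. Long, K. Wolfe, M. Mashner, G. S. Chirikjian, The banana distribution is Gaussian: a localization study with exponential coordinates, *Robotics: Science and Systems*, 2012.

[3] A. Martinelli, Complete analytic solution to Brownian unicycle dynamics, arXiv:1501.03300.

[4] M. Cranston, P. Hsu, P. March, Smoothness of the convex hull of planar Brownian motion, *Ann. Probab.* 17 (1989).

[5] S. N. Evans, On the Hausdorff dimension of Brownian cone points, *Math. Proc. Cambridge Philos. Soc.* 98 (1985).

[6] D. Bang, J. González Cázares, A. Mijatović, When is the convex hull of a Lévy path smooth?, arXiv:2205.14416.

[7] Ya. G. Sinai, Statistics of shocks in solutions of inviscid Burgers equation, *Comm. Math. Phys.* 148 (1992).

[8] P. Mörters, Y. Peres, *Brownian Motion*, Cambridge University Press, 2010.

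[9] P. Groeneboom, The concave majorant of Brownian motion, *Ann. Probab.* 11 (1983).

[10] E. Ben-Naim, P. L. Krapivsky, Kinetics of first passage in a cone, arXiv:1009.0238.

[11] T. Byczkowski, J. Małecki, M. Ryznar, Hitting half-spaces by Bessel-Brownian diffusions, arXiv:0904.1803.

[12] C. Profeta, A pursuit problem for squared Bessel processes, arXiv:2411.12315.

[13] P. K. Friz, M. Hairer, *A Course on Rough Paths*, Springer, 2014.

[14] D. W. Stroock, S. R. S. Varadhan, On the support of diffusion processes with applications to the strong maximum principle, *Proc. Sixth Berkeley Symp.*, vol. III, 1972.

[15] F. Spitzer, Some theorems concerning 2-dimensional Brownian motion, *Trans. Amer. Math. Soc.* 87 (1958).

[16] D. Revuz, M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.
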